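# Learning curves for the multi-class perceptron with coarse labels: the rarest superclass is learnt first

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning curves of the multi-class teacher-student perceptron are known when the student observes the class chosen by the teacher. Labels are often coarser than that. We merge the teacher's $k$ classes into a fixed number of superclasses, reveal only the superclass, and compute the Bayes-optimal learning curve exactly as $k\to\infty$. The curve is a staircase of first-order transitions. Whole superclasses are learnt at once, starting with the rarest. The transitions occur at sample complexity of order $k$ for a Rademacher teacher and $k\ln\ln k$ for a Gaussian teacher, with explicit positions and heights. For the Gaussian teacher, we also show that the state evolution of approximate message passing does no better than guessing up to a sharp threshold of order $k^2/\ln^2k$.

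## 1 Introduction

The teacher-student perceptron [1] is one of the few classification models whose optimal error is known exactly in high dimension [2]. Cornacchia, Mignacco, Veiga, Gerbelot, Loureiro and Zdeborová [3] extended its analysis to $k$ classes, with the label given by the largest of $k$ linear scores. For $k=3$ they found a smooth learning curve for Gaussian weights, attained by approximate message passing (AMP). For Rademacher weights they found one first-order transition and a narrow hard phase.

Their student is told which score is largest. In practice, a label such as "animal" covers many finer classes that are never recorded. How many examples does the student need if it sees, and must predict, only a *superclass*? We answer this question when the number of fine classes is large. Our **main contributions** are as follows.

**C1** We prove closed formulas for the limiting free entropy and Bayes-optimal error, for both priors of [3] and arbitrary superclass proportions. They allow $k$ to be as large as $\exp(d^{1/6})$ in dimension $d$.

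**C2** We show that the learning curve is a staircase, with arbitrarily many steps for suitable proportions, and that superclasses are learnt in order of increasing frequency.

**C3** For Gaussian weights we locate the AMP threshold, including its constant. It exceeds the information-theoretic thresholds by a factor $k^{1-o(1)}$.

The closest earlier results concern two-layer networks. Replica calculations give a discontinuous specialisation transition for wide committee machines [4, 5] and a long phase without generalisation for parity machines [6]. Aubin et al. [5] give a variational formula over $k\times k$ matrices for general channels at fixed $k$, and exhibit a large computational gap. Troiani et al. [7] give a general criterion for weak recovery by AMP, and Defilippis et al. [8] study large gaps for additive multi-index models. The value of coarse supervision has been analysed for linear regression [9]. We know of no earlier learning curve for merged argmax classes.

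The main difficulty is to exclude every form of partial knowledge that a $k\times k$ overlap might encode. We do this without the replica formula, by combining an information identity for a posterior sample with a comparison inequality for Gaussian maxima. Several ingredients have precedents: the sensitivity of Gaussian maxima to noise [10], entropy arguments for all-or-nothing transitions [11], and thresholds obtained by optimising over a set of revealed variables [12].

**The data model —** The inputs $X=(x_1,\dots,x_n)$ are independent standard Gaussian vectors in $\mathbb R^d$, and $\alpha=n/d$. The teacher $W=(w_1,\dots,w_k)\in\mathbb R^{d\times k}$ has independent standard Gaussian or Rademacher entries. The classes are partitioned into superclasses $G_1,\dots,G_m$ of sizes $k_1,\dots,k_m$. An input $x$ has local fields $z_l=\langle w_l,x\rangle/\sqrt d$ and label
$$y=a\quad\Longleftrightarrow\quad \arg\max_l z_l\in G_a ,$$
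with ties broken by index. The training labels are denoted $Y$.

**Bayes-optimal estimator —** The student knows the prior and the partition. The posterior is the prior restricted to the matrices that reproduce $Y$. If $Z$ is the prior mass of this set, the free entropy is $\mathbb E\ln Z=-H(Y\mid X)$. Entropies are in nats.

**Generalisation error —** On a fresh example $(x,y)$, the smallest achievable misclassification rate is
$$\varepsilon_{\rm gen}=1-\mathbb E\max_a\mathbb P(y=a\mid x,X,Y).$$

## 2 Main theoretical results

Write $L=\ln k$. All limits are taken as $k\to\infty$.

**Assumptions:**

- **(A1)** The number $m\ge2$ is fixed, and $k_a/k\to p_a$ with $0<p_1\le\dots\le p_m$.
- **(A2)** The dimension $d=d(k)$ satisfies $d\ge L^6$.
- **(A3)** The sample size is $n=\lfloor\tau kdR\rfloor$ for a fixed $\tau>0$, where
$$R=\tfrac12\ln\ln k\quad\text{(Gaussian)},\qquad R=\ln2\quad\text{(Rademacher)}.$$

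Assumption (A2) includes the order of limits in which $d\to\infty$ first.

### 2.1 Bayes-optimal performance

Let $\eta(\theta)=\sum_{i\ge1}\big(\frac1i-\frac1{i+\theta}\big)$ be the harmonic number of real order $\theta$. For $0\le j<m$ define
$$b_j=\sum_{a>j}p_a,\qquad H_j=b_j\,\eta\!\Big(\frac1{b_j}-1\Big)+\sum_{a>j}p_a\ln\frac{b_j}{p_a},$$
and set $b_m=H_m=0$. We will see that $H_j$ is the entropy of a label for someone who knows the weights of the $j$ rarest superclasses and nothing else. Put
$$\Psi(\tau)=\min_{0\le j\le m}\big[\,1-b_j+\tau H_j\,\big].\tag{1}$$
The minimiser $j(\tau)$ is unique except at finitely many *critical* values of $\tau$. It increases from $0$ to $m$.

Say that class $l$ is *matched* by a matrix $W'$ if some column of $W'$ has cosine greater than $1-\delta$ with $w_l$, where $\delta=(\ln L)/L$.

**Theorem 2.1.** *Under (A1)–(A3),*
$$-\frac{\mathbb E\ln Z}{kdR}\longrightarrow\Psi(\tau).$$
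*Suppose that $\tau$ is not critical and that $W'$ is drawn from the posterior. Then the fraction of classes in $G_a$ matched by $W'$ tends in probability to $1$ if $a\le j(\tau)$, and to $0$ otherwise.*

**Proof outline.** Predicting the maximum of many local fields requires each weight vector to relative squared accuracy about $1/L$. This costs $dR$ nats per class. Revealing $j$ superclasses to that accuracy gives the upper bound (1). Conversely, a posterior sample must either match a class, at this cost, or reproduce the labels without information about that class's contribution to the maximum. A concavity argument shows that it never pays to match only part of a superclass. Appendices A–C contain the proof.

### 2.2 Generalisation error

Define $E_m=0$ and, for $j<m$,
$$E_j=b_j-(b_j+p_m)\Big(\frac{p_m}{b_j+p_m}\Big)^{1/b_j}.$$
Here $E_0=1-p_m$ is the error of always guessing the most frequent label.

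**Corollary 2.2.** *Under (A1)–(A3), if $\tau$ is not critical, then $\varepsilon_{\rm gen}\to E_{j(\tau)}$.*

## 3 Approximate message-passing algorithm

In this section the teacher is Gaussian and $d\to\infty$ before $k\to\infty$. For an overlap matrix $0\preceq q\prec I$, let $\omega\sim\mathcal N(0,q)$ and $z-\omega\sim\mathcal N(0,I-q)$ be independent. Let $y$ be the label of $z$, and define
$$f=(I-q)^{-1}\mathbb E[z-\omega\mid y,\omega],\qquad \mathcal I(q)=\mathbb E[ff^\top],\qquad e(q)=1-\mathbb E\max_a\mathbb P(y=a\mid\omega).$$

Coarse labels are invariant under permutations within a superclass. Following [7], we break this symmetry with Gaussian side information of vanishing strength $\nu$. The state evolution of Bayes-optimal AMP [3, 5, 7] is then
$$\hat q^{\,0}=\nu I,\qquad q^t=\hat q^{\,t}(I+\hat q^{\,t})^{-1},\qquad \hat q^{\,t+1}=\nu I+\alpha\,\mathcal I(q^t).\tag{2}$$
Set $\varepsilon_{\rm AMP}=\lim_{\nu\downarrow0}\lim_{t\to\infty}e(q^t)$.

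**Theorem 3.1.** *Assume (A1). Let $\alpha=\sigma k^2/(4\ln^2k)$ for a fixed $\sigma>0$, and put $\sigma_a=p_a/(1-p_a)$.*

1. *If $\sigma<\sigma_1$, then $\varepsilon_{\rm AMP}\to1-p_m$.*
2. *If $\sigma>\sigma_j$, then $\limsup\varepsilon_{\rm AMP}\le E_j<1-p_m$. In particular, $\varepsilon_{\rm AMP}\to0$ for $\sigma>\sigma_m$.*

The proof is in Appendix D. The theorem concerns recursion (2), the usual benchmark for first-order algorithms [7, 13]. We do not prove hardness for all polynomial-time algorithms. Between $\sigma_1$ and $\sigma_m$ we give only an upper bound on the AMP error.

## 4 Results for particular partitions

**Equal superclasses —** Superclasses of equal frequency are learnt together (Lemma 1). If all $p_a=1/m$, the Bayes error therefore jumps from $1-1/m$ to $0$ at
$$\alpha_{\rm IT}\sim\frac{k\ln\ln k}{2\ln m}\quad\text{(Gaussian)},\qquad \alpha_{\rm IT}\sim\frac{k}{\log_2m}\quad\text{(Rademacher)}.$$
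For Gaussian weights, AMP makes the same jump at
$$\alpha_{\rm algo}\sim\frac{k^2}{4(m-1)\ln^2k}.$$

**Two superclasses —** Let $h$ be the binary entropy and write $\eta_*=\eta(p_1/p_2)$. If $\eta_*\ge h(p_1)$, there is one transition, at $\tau=1/h(p_1)$. Otherwise, which numerically means $p_1$ below about $0.349$, there are two:
$$\tau_1=\frac{p_1}{h(p_1)-p_2\eta_*},\qquad \tau_2=\frac1{\eta_*}.$$
For proportions $(0.2,0.8)$ the limiting curve is as follows.

| Range of $\tau$ | Superclasses learnt | Bayes error |
|---|---|---|
| below $0.907$ | none | $0.2$ |
| $0.907$ to $2.859$ | the rare one | $0.127$ |
| above $2.859$ | both | $0$ |

**The role of frequency —** Learning superclass $a$ has a cost proportional to $p_a$. It explains $p_a\ln(1/p_a)+O(p_a)$ nats per label, so rare superclasses repay their cost sooner. More precisely, Appendix A gives
$$\frac{H_{j-1}-H_j}{p_j}-\ln\frac1{p_j}\in\Big[1-\frac{\pi^2}6,\ \gamma\Big],\tag{3}$$
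where $\gamma$ is Euler's constant. If all ratios $p_{j+1}/p_j$ are at least $3.4$, the slopes $(H_{j-1}-H_j)/p_j$ strictly decrease. Each superclass then has its own transition.

**The value of fine labels —** With fine labels, error $\epsilon$ is achievable in polynomial time with $\alpha=O(k\epsilon^{-1}\ln(1/\epsilon))$ [14, Theorem 5]. For a Gaussian teacher, no fixed multiple of $k$ lets a student with coarse labels beat guessing in the limit. Fine labels thus save an unbounded factor even when only coarse predictions are wanted. This factor grows very slowly for the Bayes estimator and almost linearly in $k$ for AMP.

## Appendix A. A race between exponential clocks

The superclass maxima will converge, after a decreasing change of variable, to independent exponential clocks $T_a$ of rates $p_a$. The label becomes $y=\arg\min_aT_a$. A clock of rate $0$ equals $\infty$.

Fix $S\subseteq[m]$ and let $b=\sum_{a\notin S}p_a$. Put $U=\exp(-b\min_{a\in S}T_a)$, with $U=0$ if $S$ is empty. Given the clocks in $S$, the conditional law $\mathsf P_S$ of $y$ assigns mass $U$ to the earliest of them and mass $(1-U)p_a/b$ to each $a\notin S$. Let $\mathsf H(S)$ be its mean entropy.

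We also need partly observed superclasses. For $\beta\in\prod_a[0,p_a]$, write $T_a=\min(T_a^+,T_a^-)$ with independent clocks of rates $\beta_a$ and $p_a-\beta_a$. Set $\mathsf H(\beta)=H(y\mid T^+)$.

**Lemma 1.**

1. *For $S=[j]$, we have $\mathsf H(S)=H_j$ and $1-\mathbb E\max_a\mathsf P_S(a)=E_j$. Moreover, $E_j<1-p_m$ for $j\ge1$.*
2. *Every minimiser of $1-b+\tau\mathsf H(S)$ has the form $\{a:p_a<c\}$.*
3. *For every $\beta$, we have $\sum_a\beta_a+\tau\mathsf H(\beta)\ge\Psi(\tau)$. If $\tau$ is not critical, equality requires $\beta_a=p_a\mathbf 1\{a\le j(\tau)\}$.*

*Proof.* (1) The cases $b\in\{0,1\}$ are immediate. Otherwise $\mathbb P(U\le u)=u^\theta$ with $\theta=1/b-1$, so $\mathbb EU=1-b$. Integration by parts gives
$$\mathbb Eh(U)=\int_0^1u^\theta\ln\frac u{1-u}\,du=b\,\eta(\theta).$$
Hence, for every $S$,
$$\mathsf H(S)=\chi(b)+\sum_{a\notin S}p_a\ln\frac1{p_a},\qquad \chi(b)=b\,\eta(1/b-1)+b\ln b,\tag{4}$$
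with $\chi(0)=0$. For $S=[j]$, put $r=p_m/b$. Then
$$\mathbb E\max\{U,r(1-U)\}=1-b+(1+r)\int_0^{r/(1+r)}u^\theta du=1-E_j .$$
The left side strictly exceeds $r\,\mathbb E(1-U)=p_m$.

(2) The function $\chi$ is continuous on $[0,1]$. Comparing a sum with an integral shows that
$$\chi''(b)=\frac1b-2\sum_{i\ge0}(1+ib)^{-3}<0 .$$
Since $\chi'(0+)=\gamma$ and $\chi'(1)=1-\pi^2/6$, formula (4) also gives (3).

Let $S$ be a minimiser with $0<b<1$, and put $\kappa_a=\tau\ln(1/p_a)+\tau\chi'(b)-1$. By strict concavity, removing $a$ from $S$ changes the objective by less than $p_a\kappa_a$. Adding $a$ changes it by less than $-p_a\kappa_a$. Thus $\kappa_a>0$ on $S$ and $\kappa_a<0$ off $S$, which proves the claim.

(3) Split two independent clocks $\xi_1,\xi_2$ of equal rate $\epsilon$ from $T_a^-$. Independence gives
$$I(y;\xi_2\mid T^+)\le I(y;\xi_2\mid T^+,\xi_1).$$
Only the minimum of the observed clocks in a superclass matters for $y$. The inequality therefore reads
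$$\mathsf H(\beta)-\mathsf H(\beta+\epsilon e_a)\le\mathsf H(\beta+\epsilon e_a)-\mathsf H(\beta+2\epsilon e_a).$$
Being bounded and midpoint concave in each coordinate, $\mathsf H$ is concave in each coordinate. The objective at $\beta$ is thus at least its average over a random set that contains each $a$ independently with probability $\beta_a/p_a$. Parts 1 and 2 finish the proof. ∎

## Appendix B. Maxima of the local fields

Let $\bar\Phi$ be the standard Gaussian tail. The *clock* of a set $B$ of classes is $k\bar\Phi(\max_{l\in B}z_l)$, or $\infty$ if $B$ is empty. The label is a superclass with the smallest clock.

Put $\mu=L^{-9/4}$. Call $W$ *regular* if every entry of $W^\top W/d-I$ is at most $\mu$ in absolute value. Since $d\mu^2\ge L^{3/2}$, Bernstein's inequality and a union bound show that either prior gives a regular matrix with probability tending to one.

Given $W$ and $W'$, let $A$ be the set of matched classes and $\beta_a=|A\cap G_a|/k$. Let $T_a^+$ and $T_a^-$ be the clocks of $G_a\cap A$ and $G_a\setminus A$ under $W$. Let $T_a'$ be the clock of $G_a$ under $W'$, at the same input $x$.

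**Lemma 2.** *Fix $s,t,t'\in(0,\infty)^m$. Uniformly over regular $W,W'$, for standard Gaussian $x$,*
$$\mathbb P(T^+>s,\ T^->t,\ T'>t')=\mathbb P(T^+>s,\ T'>t')\,e^{-\langle p-\beta,t\rangle}+o(1).$$
*Also, $\mathbb P(T^+>s)=e^{-\langle\beta,s\rangle}+o(1)$ and $\mathbb P(T'>t')=e^{-\langle p,t'\rangle}+o(1)$.*

*Proof.* We use the normal comparison inequality [15, proof of Theorem 4.2.1]. Suppose that $\xi,\xi^0$ are centred Gaussian vectors with unit variances, and that the correlations of $\xi^0$ are obtained by replacing some correlations $\rho_{ij}$ of $\xi$ by zero. Then
$$|\mathbb P(\xi\le u)-\mathbb P(\xi^0\le u)|\le\sum_{\text{replaced pairs}}\Big|\int_0^{\rho_{ij}}\varphi_r(u_i,u_j)\,dr\Big|,\tag{5}$$
where $\varphi_r$ is the standard bivariate Gaussian density with correlation $r$.

Standardise the $2k$ local fields. A clock threshold $c$ becomes a field threshold $u=(1+O(\mu))\bar\Phi^{-1}(c/k)$. Since $L\mu\to0$, we have $k\bar\Phi(u)\to c$ and $e^{-u^2/2}=O(\sqrt L/k)$. Each term of (5) is therefore at most a constant times
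$$\Delta(\rho)=\Big|\int_0^\rho\frac{(L/k^2)^{1/(1+r_+)}}{\sqrt{1-r^2}}\,dr\Big|,\qquad r_+=\max(r,0).$$

Replace by zero all correlations that involve an unmatched teacher field. Suppose that $N$ columns of $W'$ have absolute cosine at least $\rho$ with a given $w_l$. Summing their signed unit vectors gives $N^2\rho^2\le N+2\mu N^2$. Hence $N\le2/\rho^2$ whenever $\rho\ge\rho_0:=2\sqrt\mu$. The replaced pairs fall into three groups.

- There are $O(k^2)$ pairs with $|\rho|\le\rho_0$, including all pairs within $W$. For these, $\Delta=O(\rho_0Lk^{-2}e^{2L\rho_0})=o(k^{-2})$.
- There are $O(kL^{9/4})$ further pairs with $\rho\le1/2$. For these, $\Delta=O(L^{2/3}k^{-4/3})$.
- There are at most $8k$ pairs with $1/2<\rho\le1-\delta$. Substituting $r=1-v$ and using $\delta L\to\infty$ gives
$$\Delta\le\frac{\sqrt L}k\int_\delta^1v^{-1/2}e^{-vL/4}\,dv=o(1/k).$$

The total is $o(1)$. After the replacement, the unmatched fields are independent of each other and of all other fields. They contribute the factor $e^{-\langle p-\beta,t\rangle}+o(1)$. The two marginal statements follow by replacing all correlations within one matrix. ∎

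**Lemma 3.** *Let $\xi,g$ be independent copies of a centred Gaussian vector with at most $k$ coordinates and bounded variances. Put $\xi'=\sqrt{1-\epsilon}\,\xi+\sqrt\epsilon\,g$. If $\epsilon L\to0$, then $\max\xi'-\max\xi=o_{\mathbb P}(L^{-1/2})$.*

*Proof.* Evaluate $\xi'$ at the index maximising $\xi$. This index is independent of $g$, so $\max\xi'\ge\max\xi-O_{\mathbb P}(\epsilon\sqrt L+\sqrt\epsilon)$. The pair $(\xi,\xi')$ is exchangeable, which gives the reverse bound. ∎

A superclass maximum is asymptotic to $\sqrt{2L}$. Changing it by $o(L^{-1/2})$ therefore multiplies its clock by $1+o(1)$.

## Appendix C. Proof of the main theorem

Write $\mathcal H_n=H(Y\mid X)=-\mathbb E\ln Z$.

### C.1 Upper bound

Fix $j$. Define side information $V=(v_l)_{l\in G_1\cup\dots\cup G_j}$ as follows. For the Rademacher teacher take $v_l=w_l$. For the Gaussian teacher take
$$v_l=\sqrt{1-\epsilon}\,w_l+\sqrt\epsilon\,g_l,\qquad \epsilon=\frac1{L\ln L},$$
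with independent standard Gaussian vectors $g_l$. Each column carries $d\ln2$ or $\frac d2\ln(1/\epsilon)$ nats, respectively. In both cases,
$$I(W;V)=kdR\,(1-b_j+o(1)).\tag{6}$$

By Lemma 2, the teacher's superclass clocks converge to the race of Appendix A. The first $j$ clocks computed from $V$ differ from the true ones by $o_{\mathbb P}(1)$. In the Gaussian case this follows from Lemma 3, applied conditionally on $x$.

Evaluate $\mathsf P_{[j]}$ at these estimated clocks and mix it with the uniform law on $[m]$. For a fixed mixing weight, the logarithmic loss is a bounded, almost everywhere continuous function of the clocks. Letting the weight tend to zero slowly enough gives a predictor $\hat{\mathsf P}$, depending only on $(x,V)$, such that
$$\mathbb E[-\ln\hat{\mathsf P}(y)]\le H_j+o(1),\qquad 1-\mathbb E\max_a\hat{\mathsf P}(a)\to E_j.\tag{7}$$
Consequently,
$$\mathcal H_n\le I(W;V)+H(Y\mid X,V)\le kdR\,(1-b_j+\tau H_j+o(1)).\tag{8}$$

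### C.2 Lower bound

Draw $W'$ from the posterior, independently of $W$ given $(X,Y)$. Then $(W',X,Y)$ has the law of $(W,X,Y)$. In particular, $W'$ is independent of $X$ and reproduces $Y$. Thus
$$\mathcal H_n=I(W';X,Y)=I(W';X,W)=I(W';W)+I(W';X\mid W).$$
The information about a family of independent variables is at least the sum of the informations about its members. Applying this to the columns of $W$ and to the exchangeable inputs gives
$$\mathcal H_n\ge\sum_lI(w_l;W')+n\,I(W';x_1\mid W).\tag{9}$$

**Cost of the matched classes.** Let $\varpi$ be the probability that a given class would be matched if $W$ and $W'$ were independent. The standard bounds for spherical caps and Hamming balls give
$$\varpi\le k(2\delta)^{(d-1)/2}\quad\text{(Gaussian)},\qquad \varpi\le k\,2^{-d}e^{dh(\delta/2)}\quad\text{(Rademacher)}.$$
In both cases $\ln(1/\varpi)\ge dR(1-o(1))$. Data processing for the event $\{l\in A\}$ gives $I(w_l;W')\ge\mathbb P(l\in A)\ln(1/\varpi)-\ln2$. Hence
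$$\sum_lI(w_l;W')\ge kdR\,\Big(\mathbb E\sum_a\beta_a-o(1)\Big).\tag{10}$$

**Cost of the labels.** Let $P$ be the law of $(W,W',x_1)$. Let $P_0$ be the law obtained by replacing $x_1$ with an independent input. Then $I(W';x_1\mid W)=\mathrm{KL}(P\|P_0)$.

The vector $(\beta,T^+,T^-,T')$ takes values in the compact space $[0,1]^m\times[0,\infty]^{3m}$. From any subsequence, extract one along which its laws under $P$ and $P_0$ converge weakly, to $\bar P$ and $\bar P_0$. These limits have three properties.

(a) Under $\bar P_0$, given $\beta$, the clocks $T^+,T^-$ form the race of Appendix A, and $T^-$ is independent of $(T^+,T')$. This follows from Lemma 2, because both matrices are regular with probability tending to one.

(b) The vector $(\beta,T^+,T^-)$ has the same law under $\bar P$ and $\bar P_0$. Indeed, it is a function of $(W,A,x_1)$, and
$$I(A;x_1\mid W)\le\frac{I(A;X\mid W)}n\le\frac{k\ln2}n\to0 .$$
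Pinsker's inequality gives the claim.

(c) Put $y=\arg\min_a\min(T_a^+,T_a^-)$ and $y'=\arg\min_aT'_a$. Then $y=y'$ almost surely under $\bar P$. To see this, note that having a common minimiser is a closed condition, and it holds almost surely under $P$. Each minimiser is almost surely unique in the limit, because each matrix separately is independent of $x_1$.

Let $r(a)=\bar P_0(y'=a\mid\beta,T^+,T^-)$. By (a), this probability vector depends only on $(\beta,T^+)$. Conditioning on $(\beta,T^+,T^-)$ and using (b) and (c), we obtain
$$\mathrm{KL}(\bar P\|\bar P_0)\ge\mathbb E[-\ln r(y)]\ge H(y\mid\beta,T^+)=\mathbb E\,\mathsf H(\beta).$$
Relative entropy decreases under measurable maps and is jointly lower semicontinuous under weak convergence. Combining this with (9), (10) and Lemma 1 gives, along the subsequence,
$$\liminf\frac{\mathcal H_n}{kdR}\ge\mathbb E\Big[\sum_a\beta_a+\tau\mathsf H(\beta)\Big]\ge\Psi(\tau).$$

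Together with (8), this proves the free entropy formula and forces equality in both places. If $\tau$ is not critical, Lemma 1 then identifies every subsequential limit of $\beta$ as $(p_a\mathbf 1\{a\le j(\tau)\})_a$. This proves Theorem 2.1. ∎

### C.3 Proof of Corollary 2.2

Let $j=j(\tau)$. Choose $\tau_-<\tau<\tau_+$ with the same minimiser, and let $n_\pm$ be the corresponding sample sizes. Let $\mathcal D_i$ denote the first $i$ examples. For a fresh example, put
$$h_i=H(y\mid x,\mathcal D_i),\qquad h_i^V=H(y\mid x,\mathcal D_i,V).$$
Both sequences are nonincreasing. Their partial sums are $H(Y\mid X)$ and $H(Y\mid X,V)$. Theorem 2.1 gives
$$h_n\le\frac{\mathcal H_n-\mathcal H_{n_-}}{n-n_-}=H_j+o(1).$$
By Theorem 2.1, (6) and the first inequality of (8),
$$nh_0^V+(n_+-n)h_n^V\ge\mathcal H_{n_+}-I(W;V)=n_+(H_j+o(1)).$$
Since $h_0^V\le H_j+o(1)$ by (7), it follows that $h_n^V\ge H_j-o(1)$.

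Let $\mathsf Q$ and $\mathsf Q^V$ be the conditional laws of $y$ given $(x,\mathcal D_n)$ and $(x,\mathcal D_n,V)$. Then
$$\mathbb E\,\mathrm{KL}(\mathsf Q^V\|\mathsf Q)=h_n-h_n^V\to0,\qquad \mathbb E\,\mathrm{KL}(\mathsf Q^V\|\hat{\mathsf P})=\mathbb E[-\ln\hat{\mathsf P}(y)]-h_n^V\to0.$$
Pinsker's inequality yields $\mathbb E\|\mathsf Q-\hat{\mathsf P}\|_1\to0$. By (7), $\varepsilon_{\rm gen}=1-\mathbb E\max_a\mathsf Q(a)\to E_j$. ∎

## Appendix D. Analysis of the state evolution

### D.1 Monotonicity and symmetry

The vector $f$ is the score $\nabla_\omega\ln\mathbb P(y\mid\omega)$. If $q\preceq q'$, the score for $q$ is a conditional expectation of the score for $q'$. Hence $\mathcal I(q)\preceq\mathcal I(q')$, and also $e(q)\ge e(q')$. Thus $q^t$ increases with $t$ and $\nu$, and the limits defining $\varepsilon_{\rm AMP}$ exist.

Let $\Pi_a$ project onto the vectors supported on $G_a$ with zero sum, and let $\bar z=(\bar z_a)_a$ be the superclass means of $z$. The ranges of the $\Pi_a$ are inequivalent, nontrivial, irreducible representations of the permutations preserving each superclass. Therefore $q^t$ and $\mathcal I(q^t)$ act on the $a$-th range as scalars, denoted $q_a$ and $\mathcal I_a$.

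### D.2 Below the threshold

We first linearise at fixed $k$, as in [7]. Put
$$u=\sum_a\Pi_az,\qquad \omega^\circ=\sum_a\Pi_a\omega,\qquad \Gamma=\sum_a\frac{q_a}{1-q_a}\Pi_a,\qquad q_*=\max_aq_a.$$
We can write $(I+\Gamma)\omega^\circ=\Gamma u+\Gamma^{1/2}g$ with $g$ standard Gaussian and independent of $z$. The rest of $\omega$ is an independently noised observation of $\bar z$. Revealing $\bar z$ and applying Jensen's inequality gives
$$(k_a-1)\mathcal I_a\le(1-q_a)^{-2}\,\mathbb E\big|\Pi_a\big(\mathbb E[u\mid y,\bar z,\omega^\circ]-\omega^\circ\big)\big|^2 .$$
By symmetry, $u$ has conditional mean zero given $(y,\bar z)$, and conditional covariance
$$C=\sum_a\Big(1+\frac{\Lambda_a}{k_a-1}\Big)\Pi_a,\qquad \Lambda_a=\mathbb E\big[\,|\Pi_az|^2-(k_a-1)\mid y,\bar z\,\big].$$

Replace $\Gamma$ by $s^2\Gamma$ and expand the posterior mean of $u$ in $s\in[0,1]$, keeping $(z,g)$ fixed. Its derivative at zero is $C\Gamma^{1/2}g$. Its second derivative is a posterior average of a polynomial in $u$, $g$ and posterior samples, with coefficients $O(q_*)$. Each posterior sample has the Gaussian law of $u$, so this derivative has $L^2$ norm $O_k(q_*)$. Also $\omega^\circ=\Gamma^{1/2}g+O_k(q_*)$ in $L^2$. We conclude that
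$$\mathcal I_a\le q_a\frac{\mathbb E\Lambda_a^2}{(k_a-1)^2}+O_k(q_*^{3/2}).\tag{11}$$

It remains to evaluate $\Lambda_a$. Let $D_a=\max_{l\in G_a}(z_l-\bar z_a)$, with density $f_a$ and distribution function $F_a$. The $D_a$ are independent of each other and of $\bar z$. Up to the factor $k_a$, the density $f_a$ is a marginal of a Gaussian restricted to the convex cone where one specified coordinate is largest. It is therefore log-concave, by Prékopa's theorem.

Put $\ell=\bar\Phi^{-1}(1/k)\sim\sqrt{2L}$. Since $\bar z_a=O_{\mathbb P}(k^{-1/2})$, the distribution function of $\ell(D_a-\ell)$ converges to $\exp(-p_ae^{-v})$. When log-concave densities converge weakly to a continuous density, they converge uniformly with weight $e^{c|v|}$ for some $c>0$ [16, Proposition 2].

The variable $|\Pi_az|^2-(k_a-1)$ is the score for dilating $\Pi_az$. Differentiating the probability of a label $c\ne a$ under this dilation gives
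$$\mathbb E[\Lambda_a\mathbf 1_{y=c}\mid\bar z]=-\int(t-\bar z_a)f_a(t-\bar z_a)f_c(t-\bar z_c)\prod_{i\ne a,c}F_i(t-\bar z_i)\,dt .$$
Uniformly on $\{\max_i|\bar z_i|\le1/L\}$, the right side is asymptotic to
$$-\ell^2p_ap_c\int e^{-2v}e^{-e^{-v}}dv\sim-2Lp_ap_c ,$$
and $\mathbb P(y=c\mid\bar z)\to p_c$. Since $\mathbb E[\Lambda_a\mid\bar z]=0$, on this event
$$\Lambda_a=2L\,(\mathbf 1_{y=a}-p_a+o(1)).$$
The complementary event has probability $e^{-\Omega(k/L^2)}$, while $\mathbb E\Lambda_a^4=O(k^2)$. Therefore
$$\alpha\,\frac{\mathbb E\Lambda_a^2}{(k_a-1)^2}\longrightarrow\frac\sigma{\sigma_a}.$$

Suppose that $\sigma<\sigma_1$ and fix a large $k$. For small $\nu$, induction in (2) using (11) gives $q_*^t=O_k(\nu)$ for all $t$. As $\nu\downarrow0$, the information carried by $\omega^\circ$ vanishes. The limiting accuracy thus lies between $\max_a\mathbb P(y=a)$ and $\mathbb E\max_a\mathbb P(y=a\mid\bar z)$. Both tend to $p_m$, which proves part 1.

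### D.3 Above the threshold

Fix $a$ with $\sigma>\sigma_a$, and let $\psi=\mathbf 1_{y=a}-k_a/k$. For $r\in\{2,4\}$, let $\mathrm{He}_r$ be the monic Hermite polynomial and define
$$J_r(\Pi_az)=\mathbb E\Big[\sum_{l\in G_a}\mathrm{He}_r(z_l)\ \Big|\ \Pi_az\Big].$$
This polynomial lies in the $r$-th Gaussian chaos. Its mean squared distance from the unconditioned sum is
$$r!\Big(k_a-\sum_{l,l'}(\Pi_a)_{ll'}^r\Big)\le r!\,r.$$

The expectation of $\mathrm{He}_r(z_l)$ on the event that class $l$ wins is $\mathbb E\,\mathrm{He}_r(\max z)/k$. The corresponding expectations for the other $k-1$ winners are equal, and all $k$ sum to zero. Hence
$$\mathbb E[\psi J_r]=\frac{k_a(k-k_a)}{k(k-1)}\,\mathbb E\,\mathrm{He}_r(\max z)+O(1)\sim p_a(1-p_a)(2L)^{r/2}.\tag{12}$$

Put $\rho=\sqrt{q_a}$ and write
$$\tilde\omega=\Pi_a\omega/\rho=\rho\,\Pi_az+\sqrt{1-\rho^2}\,\Pi_ag,$$
with $g$ standard Gaussian and independent of $z$. Then $\Pi_a(z-\omega)=(1-\rho^2)\partial_\rho\tilde\omega$. Mehler's formula gives
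$$\mathbb E\langle f,\psi\nabla J_r(\tilde\omega)\rangle=\partial_\rho\mathbb E[\psi J_r(\tilde\omega)]=r\rho^{r-1}\mathbb E[\psi J_r].$$
By the Cauchy–Schwarz inequality,
$$\mathcal I_a\ge\frac{r^2q_a^{r-1}(\mathbb E[\psi J_r])^2}{(k_a-1)\,\mathbb E[\psi^2|\nabla J_r(\tilde\omega)|^2]}.\tag{13}$$

For $r=2$ we have $\nabla J_2(\tilde\omega)=2\tilde\omega$. The expectation in the denominator is then asymptotic to $4k_ap_a(1-p_a)$. By (12) and (13), uniformly in the overlap,
$$\alpha\mathcal I_a\ge(\sigma/\sigma_a-o(1))\,q_a\ge(1+c)q_a$$
for some $c>0$ and all large $k$. Since $q_a^0>0$, recursion (2) gives $\lim_tq_a^t\ge c/(1+c)$.

For $r=4$ we have $\mathbb E|\nabla J_4|^2=4\,\mathbb EJ_4^2\le96k_a$. Thus $\alpha\mathcal I_a\ge c'q_a^3L^2$ for some $c'>0$. Combining the two bounds gives $1-\lim_tq_a^t=O(L^{-2})$, uniformly in $\nu>0$.

Lemma 3 and $\bar z_a=O_{\mathbb P}(k^{-1/2})$ now show that $\omega$ determines the clock of $G_a$ up to $o_{\mathbb P}(1)$. If $\sigma>\sigma_j$, this holds for every $a\le j$. Predicting the mode of $\mathsf P_{[j]}$ at the estimated clocks has error $E_j+o(1)$, which proves part 2. ∎
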